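# What δ buys: Asymptotically optimal composition of sensitivity-one queries via a posteriori losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advanced composition improves on simple composition only once the number $k$ of mechanisms exceeds a multiple of $\ln(1/\delta)$. Hartmann et al. proposed *a posteriori* privacy accounting for compositions of up to this length, and suggested combining it with advanced composition. For real-valued queries of sensitivity one and unbounded range, we give a combination that is asymptotically optimal among all mechanisms.

For fixed $\varepsilon$, as $k\to\infty$ and $\delta\to0$ at any relative speed, we determine the minimax expected $\ell_p$ error under $(\varepsilon,\delta)$-differential privacy up to a factor $1+o(1)$, for every $p\in[1,\infty]$. The answer has a sharp threshold. A positive $\delta$ gives a first-order gain in maximum error over pure privacy exactly when the limit of $k/\ln(1/\delta)$ exceeds $1/(\ln2-\frac12)\approx5.18$. The upper bound comes from a new privacy filter for adaptively chosen symmetric log-concave noise, in which all rounds share one secret random number. The lower bound holds for arbitrary mechanisms that see all queries in advance.

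## 1 Introduction

Differential privacy (DP) limits how much a single record can change the distribution of a released result.

**Definition 1 (Differential privacy [10, 11]).** A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr(M(x)\in S)\le e^\varepsilon\Pr(M(x')\in S)+\delta$ for all neighboring inputs $x,x'$ and all measurable $S$. The case $\delta=0$ is *pure* DP.

A main reason to accept $\delta>0$ is advanced composition [12], which helps only for long enough compositions. Hartmann, Bindschaedler, Bentkamp and West [20, Table 1] tabulate how long: from 17 mechanisms at $\delta=10^{-5}$ to 42 at $\delta=10^{-12}$. For short and medium compositions they introduce output differential privacy (ODP), which charges a mechanism for the output it actually produced. They leave its combination with advanced composition to future work.

Their table compares two accounting rules. A data curator needs to know more: what is the best accuracy that any method can reach in this range, and from which length on does $\delta$ buy anything? Bounds up to constant factors cannot tell, because the pure rate $k/\varepsilon$ and the advanced rate $\sqrt{k\ln(1/\delta)}/\varepsilon$ have the same order here. We answer both questions asymptotically for queries of sensitivity one.

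A toy example shows the idea. Add independent uniform noise on $[-R,R]$ to each of $k$ queries. No output has a finite pure ODP cost, since every output lies at the edge of the noise for some database. Yet for the database at hand, only a $1/R$ fraction of the noise values lie within distance one of an edge.

Now draw one secret exponential variable $r$ of rate $\varepsilon_0$, and use $[-R-r,R+r]$ in every round. Whatever one input produces with radius $r$, a neighbor can produce with radius $r+1$. The composition is therefore $(\varepsilon_0+k/R)$-DP. This is essentially the $\ell_\infty$ mechanism of [19, 27].

The secret radius has replaced the realized losses by an average. We show that it can do the same after the losses have been discounted as in advanced composition, and that the result is optimal.

### 1.1 Our contributions

Write $\gamma_k=\ln(1/\delta)/k$, with $\gamma_k=\infty$ for $\delta=0$, and
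$$\psi(b)=\tfrac12\big[(1+b)\ln(1+b)+(1-b)\ln(1-b)\big],\qquad |b|\le1 .$$
The asymptotic statements below hold for fixed $\varepsilon$ as $k\to\infty$ and $\delta\to0$. Section 4 gives a wider range of $\varepsilon$.

**The optimal error.** The minimax expected $\ell_p$ error for $k$ sensitivity-one queries of unbounded range is $(1+o(1))\,C_p(\gamma_k)\,k/\varepsilon$, where $C_p$ is the value of a one-dimensional variational problem (Thm. 8). For the maximum error,
$$C_\infty(\gamma)=\min_{t\ge0}\int_0^1\frac{1+t\gamma}{1+t\psi(b)}\,db .$$
This formula runs from the error $k/\varepsilon$ for short compositions to $\pi\sqrt{2k\ln(1/\delta)}/\varepsilon$ for long ones.

**The true crossover.** If $\gamma_k\to\gamma$, approximate DP has a first-order advantage over pure DP exactly when $\gamma$ is below an explicit constant $\Gamma_p$ (Thm. 10). The last column of Table 1 should be compared with about $1.5$ in [20, Table 1].

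| Error | $\Gamma_p$ | Critical $k/\ln(1/\delta)$ |
|---|---|---|
| Mean absolute, $p=1$ | $\frac{4\sqrt2}{3}\ln(1+\sqrt2)-\frac43$ | 3.04 |
| Root mean square, $p=2$ | $\ln2+\frac{27}{16}\ln3-\frac94$ | 3.37 |
| Maximum, $p=\infty$ | $\ln2-\frac12$ | 5.18 |

*Table 1. The asymptotic length above which $\delta$ improves the optimal error.*

**A new filter.** The upper bounds come from a non-asymptotic composition theorem (Thm. 5). The analyst adaptively chooses queries and symmetric log-concave noise distributions, and pays the mean of a discounted a posteriori loss. Pure ODP mechanisms with countable range can be interleaved at their realized, undiscounted cost.

**An exact price for each noise distribution.** If $\gamma_k$ has a positive limit, the filter is asymptotically optimal for each fixed symmetric log-concave distribution (Thm. 7). For Gaussian noise it beats exact accounting of independent noise by a constant factor, while changing only $O(1)$ noise values in expectation.

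### 1.2 Organization of the paper

Section 2 discusses earlier work. Section 3 presents the filter, and Section 4 applies it to familiar noise distributions. Section 5 gives the optimal error, and Section 6 evaluates the constants. Section 7 concludes. The privacy proof and the lower bounds are in the appendices.

## 2 Related work

Output-dependent guarantees go back to Ligett et al. [22]. Hartmann et al. [20] turn them into a privacy filter in the sense of Rogers et al. [26]. Ghazi et al. [17] give an ex-post counterpart of the Rényi filter [14]. Recent work studies filters that use whole privacy loss distributions [25] or realized outputs [28]. These results, like the optimal composition theorem [21], account for given mechanisms run with fresh randomness. We allow the curator to correlate the rounds, and our lower bounds cover every way of doing so.

The order of the optimal error for $k$ queries is known. Steinke and Ullman [27], building on fingerprinting codes [6], proved the $\sqrt{\ln(1/\delta)}$ dependence in the lower bound. Dagan and Kur [7], for $\delta$ not too small, and Ghazi, Kumar and Manurangsi [18] obtained maximum error $O(\sqrt{k\ln(1/\delta)}/\varepsilon)$.

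Exact optimality results exist for one query under pure DP [16], and for independent noise under very long composition [1, 2]. Fisher information governs the small-sensitivity limit [2, 9]. To our knowledge, neither the leading constant for $k\asymp\ln(1/\delta)$ nor the thresholds in Table 1 were known.

Lin et al. [23] remove a sufficiently small $\delta$ by post-processing. Fitzsimons [15] and Zou [29] study pure query release over a finite data universe. Zou also proves privacy by differentiating the probability of a whole transcript.

Several of our tools are borrowed. A shared secret variable appears in the Sparse Vector Technique [24] and in $K$-norm mechanisms [19, 27]. We widen the noise by the Hopf–Lax semigroup [5], and use a supermartingale for conditionally symmetric variables in the style of de la Peña [8]. The description of log-concave laws by concave profiles is from Bobkov [4]. Our lower bound is a large-deviation relative of the arguments in [6, 27]. The constant $e^{\Gamma_\infty}=2/\sqrt e$ also arises, from the same integral, in the volume threshold of Dyer, Füredi and McDiarmid [13] for random $\pm1$ polytopes.

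## 3 Accounting with a shared radius

The function $\psi$ is even and convex, $\psi'=\operatorname{artanh}$, and $b^2/2\le\psi(b)\le b^2$. For $\lambda>0$ put
$$H_\lambda(s)=\lambda\ln\cosh(s/\lambda)=\max_{|b|\le1}\,[\,bs-\lambda\psi(b)\,],\tag{1}$$
where the maximum is attained at $b=\tanh(s/\lambda)$. Put $H_0(s)=|s|$.

**Definition 2 (Shape, charge, rate).** A *shape* is an even, log-concave, upper semicontinuous probability density $f=e^{-\varphi}$ on $\mathbb R$. Let $R\in(0,\infty]$ be the right end of its support, with $f(\infty)=0$, and let $U\sim f$. Its *charge* and its *rate* are
$$A_\lambda(f)=\mathbb E\,H_\lambda(\varphi'(U))+2f(R),\qquad \Lambda_\gamma(f)=\inf_{\lambda\ge0}\,[\lambda\gamma+A_\lambda(f)],$$
for $\gamma\in(0,\infty]$, with $0\cdot\infty=0$.

To first order, $|\varphi'(u)|$ is the privacy loss realized by the noise value $u$. The function $H_\lambda$ counts small losses quadratically and large ones linearly. To the same order, Rényi accounting charges $\lambda\ln\mathbb E\cosh(\varphi'/\lambda)$. Our charge has the expectation outside the logarithm.

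Multiplying $U$ and $1/\lambda$ by $\sigma$ divides the charge by $\sigma$. Since $|s|-\lambda\ln2\le H_\lambda(s)\le|s|$ and $A_0(f)=2f(0)$,
$$\Lambda_\gamma(f)=2f(0)\qquad\text{for all }\gamma\ge\ln2.\tag{2}$$

**Definition 3 (Widening).** Given a shape $f$ and $\lambda,r\ge0$, let
$$\varphi_r(u)=\min_{|b|\le1}\,[\varphi(u-rb)+r\lambda\psi(b)],\qquad Z(r)=\int e^{-\varphi_r},\qquad f_r=e^{-\varphi_r}/Z(r).$$

**Lemma 4.**

1. *The function $\varphi_r(u)$ is even in $u$, and convex and lower semicontinuous in $(r,u)$. For $h\ge0$ and $|b|\le1$, we have $\varphi_{r+h}(u+hb)\le\varphi_r(u)+h\lambda\psi(b)$.*
2. *The function $Z$ is concave and $1\le Z(r)\le1+rA_\lambda(f)$. Hence the right derivative of $\ln Z$ is at most $A_\lambda(f)$.*
3. *If $N\sim f_r$, then $|N|$ is stochastically dominated by $|U|+r$.*

*Proof.* (1) Substitute $w=rb$. The function $\varphi(u-w)+\lambda r\psi(w/r)$ is jointly convex on $|w|\le r$, and minimizing over $w$ preserves convexity. Minimizing over the compact range of $b$ preserves lower semicontinuity. If $b_0$ is optimal at $(r,u)$, use $(rb_0+hb)/(r+h)$ at $(r+h,u+hb)$ and the convexity of $\psi$.

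(2) For $y\ge\varphi(0)$ let $a_r(y)=\max\{u:\varphi_r(u)\le y\}$, and let $a=a_0$. Then
$$Z(r)=2\int_{\varphi(0)}^\infty a_r(y)e^{-y}\,dy .$$
By (1), $a_r(y)$ is concave in $r$ and in $y$, so $Z$ is concave. Also $\varphi_r\le\varphi$, so $Z\ge1$.

Suppose that $\varphi_r(u)\le y$ with minimizer $b$, and that $a$ is differentiable at $y$. Then
$$u\le a(y-r\lambda\psi(b))+rb\le a(y)+r\,[\,b-\lambda\psi(b)a'(y)\,].$$
For $y>\varphi(R)$ we have $a'(y)=0$, so the bracket is at most $1$. These $y$ contribute at most $2rf(R)$ to $Z(r)-1$. For $y=\varphi(w)$ with $0<w<R$ and $y>\varphi(0)$, we have $a'(y)=1/\varphi'(w)$, so the bracket is at most $H_\lambda(\varphi'(w))/\varphi'(w)$. Substituting $dy=\varphi'(w)\,dw$ shows that these $y$ contribute at most $r\,\mathbb EH_\lambda(\varphi'(U))$.

(3) For $u\ge0$,
$$\varphi_r(u+r)=\min_{|b|\le1}\,[\varphi(u+r(1-b))+r\lambda\psi(b)]\ge\varphi(u).$$
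By convexity, $\varphi_r(u+r)-\varphi(u)$ is nondecreasing where $\varphi(u)$ is finite. So, conditionally on $|N|\ge r$, the variable $|N|-r$ has a nonincreasing likelihood ratio with respect to $|U|$, and is stochastically smaller. ∎

### 3.1 The composition experiment

We extend the experiment of [20]. A *pure ODP mechanism* comes with a cost function $\mathcal E$ such that $\Pr(M(x)=o)\le e^{\mathcal E(o)}\Pr(M(x')=o)$ for all neighbors and all outputs. We take its range to be countable and the adversary's strategy to be measurable.

> **Algorithm 1.** Parameters: $\lambda\ge0$, $\varepsilon_0>0$, a budget $B$, and a secret bit $z$.
>
> Draw a secret $r$ from the exponential distribution of rate $\varepsilon_0$. In each round $i=1,\dots,k$, the adversary adaptively makes one of two requests.
>
> - **Query.** It chooses values $x_i^0,x_i^1\in\mathbb R$ with $|x_i^0-x_i^1|\le1$, and a shape $f_i$ whose charge fits the remaining budget. Return $x_i^z+N_i$ with fresh $N_i\sim f_{i,r}$. Deduct $A_\lambda(f_i)$.
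> - **ODP mechanism.** It chooses two neighboring databases and a pure ODP mechanism whose largest cost fits the remaining budget. Run it on database $z$ and return the output $o_i$. Deduct $\mathcal E_i(o_i)$.
>
> Return the adversary's view $V^z$.

**Theorem 5.** *For every adversary, every set $S$ of views and all $\lambda,\varepsilon>0$,*
$$\Pr(V^0\in S)\le e^\varepsilon\Pr(V^1\in S)+\frac{\lambda(e^\varepsilon-1)}{e\,\varepsilon}\exp\Big(-\frac{\varepsilon-\varepsilon_0-B}{\lambda}\Big).$$
*For $\lambda=0$ the experiment is $(\varepsilon_0+B,0)$-DP.*

The proof is in Appendix A. It moves the inputs continuously from $x^0$ to $x^1$ while increasing $r$ by one. The widening then cancels $H_\lambda$ of each realized loss, and the curator pays for the growth of $Z$ instead.

The widening changes little. Since $f_r\ge f/Z(r)$, the total variation distance between $f_r$ and $f$ is at most $rA_\lambda(f)$. So the noise can be coupled with unwidened noise in such a way that **at most $B/\varepsilon_0$ rounds differ in expectation.**

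**Corollary 6.** *Let $0\le\delta\le1/e$, $0<\varepsilon_0<\varepsilon$ and $\gamma'=\gamma_k+\varepsilon/k$. Let $f$ be a shape, $\lambda\ge0$, and*
$$\frac{k(\lambda\gamma'+A_\lambda(f))}{\varepsilon-\varepsilon_0}\le\sigma<\infty .$$
*Then Algorithm 1, with parameter $\lambda/\sigma$ and $B=kA_\lambda(f)/\sigma$, answers $k$ adaptive queries using the shape of $\sigma U$ and is $(\varepsilon,\delta)$-DP.*

*Proof.* The case $\lambda=0$ is immediate. Otherwise $\varepsilon-\varepsilon_0-B\ge(\lambda/\sigma)k\gamma'$. As $k\gamma'\ge1$, this also gives $\lambda/\sigma\le\varepsilon$. The additive term in Thm. 5 is thus at most $e^{\varepsilon-k\gamma'}=\delta$. ∎

## 4 Analysis of existing noise distributions

We compare the filter with *joint mechanisms*. These are arbitrary randomized maps $J:\mathbb Z^k\to\mathbb R^k$, where $x$ and $x'$ are neighbors if $\max_i|x_i-x_i'|\le1$. This is the composition experiment for counts, with a curator who sees all rounds in advance.

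Let $L=\min\{k,\ln(1/\delta)\}$. Parameters $(\varepsilon,\delta)$ depending on $k\to\infty$ are *regular* if $\delta\to0$ and $\varepsilon+|\ln\varepsilon|=o(L)$. Both $\delta=0$ and fixed $\varepsilon$ are allowed.

**Theorem 7.** *Let $f$ be a shape and $c>0$. Let the parameters be regular, with $\gamma_k\to\gamma\in(0,\infty]$. The following hold for large $k$.*

1. *If $c>\Lambda_\gamma(f)$, Algorithm 1 answers $k$ adaptive queries with $(\varepsilon,\delta)$-DP. Its noise can be coupled to agree with independent copies of $(ck/\varepsilon)U$ in all but $O(1)$ rounds in expectation.*
2. *If $c<\Lambda_\gamma(f)$, the law of $cU$ has a weak neighborhood with this property: every $(\varepsilon,\delta)$-DP joint mechanism has an input on which the empirical law of its $k$ errors, in units of $k/\varepsilon$, lies in the neighborhood with probability $e^{-\Omega(k)}$.*

*Proof.* For (1), choose $\lambda$ with $\lambda\gamma+A_\lambda(f)<c$. Apply Cor. 6 with $\sigma=ck/\varepsilon$ and $\varepsilon_0=\eta\varepsilon$ for a small constant $\eta$. Then $B/\varepsilon_0\le1/\eta$. Part (2) is proved in Appendix B. ∎

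**Laplace noise.** Here $|\varphi'|=1$, so (1) and Lagrange duality give $\Lambda_\gamma=\max\{b\in[0,1]:\psi(b)\le\gamma\}$. This is the large-deviation form of the optimal composition theorem [21]. It falls below $1$ exactly when $\gamma<\ln2$, which matches [20, Table 1].

**Gaussian noise.** For finite $\gamma$, independent noise needs $c\ge\sqrt{2\gamma}$, by the exact Gaussian privacy curve [3]. Since $\ln\cosh x<x^2/2$ for $x\ne0$, the rate of the standard Gaussian is strictly below $\sqrt{2\gamma}$. It never exceeds $\sqrt{2/\pi}$.

**Uniform noise.** On $[-1,1]$ the rate is $1$ for every $\gamma$. This shape gains nothing from $\delta$.

## 5 The optimal error

For $e\in\mathbb R^k$ let $\|e\|_p=(\frac1k\sum_i|e_i|^p)^{1/p}$ and $\|e\|_\infty=\max_i|e_i|$. Define
$$\mathrm{Err}_p(k,\varepsilon,\delta)=\inf_J\sup_x\mathbb E\|J(x)-x\|_p ,$$
where $J$ ranges over the $(\varepsilon,\delta)$-DP joint mechanisms. Let $m_p(\nu)$ be the $L^p$ norm of a variable with law $\nu$, and put
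$$C_p(\gamma)=\inf_{\text{shapes }f}m_p(f)\,\Lambda_\gamma(f).$$
This function is concave and nondecreasing in $\gamma$. By (2), it is constant for $\gamma\ge\ln2$. Section 6 shows, without using the next theorem, that
$$\sqrt\gamma/2\le C_p(\gamma)\le\pi\sqrt{2\gamma}\qquad(0<\gamma\le1).\tag{3}$$

**Theorem 8.** *Let $p\in[1,\infty]$.*

1. *For all $k\ge1$, $\varepsilon>0$ and $0\le\delta\le1/e$,*
$$\mathrm{Err}_p(k,\varepsilon,\delta)\le\frac1\varepsilon\Big(1+\sqrt{k\,C_p(\gamma_k+\varepsilon/k)}\Big)^2 .$$
*Algorithm 1 meets this bound, up to any positive slack, for adaptive real-valued queries.*
2. *For regular parameters,*
$$\mathrm{Err}_p(k,\varepsilon,\delta)=(1+o(1))\,C_p(\gamma_k)\,\frac k\varepsilon .$$

*Proof of the upper bounds.* Use Cor. 6 with the smallest allowed $\sigma$. By Lemma 4(3), the noise can be coupled with independent $U_i\sim f$ so that $|N_i|\le\sigma|U_i|+r$. The expected error is at most
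$$\sigma m_p(f)+\frac1{\varepsilon_0}=\frac{D}{\varepsilon-\varepsilon_0}+\frac1{\varepsilon_0},\qquad D=k\,m_p(f)(\lambda\gamma'+A_\lambda(f)).$$
The best $\varepsilon_0$ gives $(1+\sqrt D)^2/\varepsilon$. Taking the infimum over $f$ and $\lambda$ proves (1).

Concavity gives $C_p(\gamma')\le(1+\varepsilon/\ln(1/\delta))\,C_p(\gamma_k)$. By (3), $kC_p(\gamma_k)\ge\sqrt{kL}/2\to\infty$. This proves the upper bound in (2). The lower bound is in Appendix B. ∎

## 6 When δ starts to help

Lower bounds on the rate come from the following certificate.

**Lemma 9.** *Let $f$ be a shape, and let $b:(-R,R)\to[-1,1]$ be odd, nondecreasing and $C^1$. Then*
$$A_\lambda(f)\ge\mathbb E[\,b'(U)-\lambda\psi(b(U))\,],$$
*with equality if $\varphi'=\lambda\operatorname{artanh}b$ and $b(R-)=1$. In particular, $\mathbb E\psi(b(U))\le\gamma$ implies $\Lambda_\gamma(f)\ge\mathbb Eb'(U)$.*

*Proof.* Integration by parts gives $\mathbb Eb'(U)=\mathbb E[b(U)\varphi'(U)]+2b(R-)f(R)$. Apply (1). ∎

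**Profiles.** For a shape $f$, let $F$ be the distribution function of $|U|$ and let $q=F^{-1}$. The *profile* is $j=2f\circ q$, so $q(w)=\int_0^w1/j$.

Conversely, let $j$ be continuous, concave and nonincreasing on $[0,1]$, and positive on $[0,1)$. Define $q$ by this integral, and let $U=\pm q(W)$ with a fair sign and $W$ uniform on $[0,1]$. Then $\varphi'(q(w))=-j'(w)$ is nonnegative and nondecreasing. So the density of $U$ is a shape, and $2f(R)=j(1)$.

Let $\beta:[0,1]\to[0,1]$ be nondecreasing and $C^1$, with $\beta(0)=0$. Lemma 9, applied to the odd extension of $\beta\circ F$, gives
$$\int_0^1\psi(\beta)\le\gamma\quad\Longrightarrow\quad\Lambda_\gamma(f)\ge\int_0^1\beta'j .\tag{4}$$

Define $\beta_p(w)=((p+1)w-w^{p+1})/p$ and $\beta_\infty(w)=w$, and let $\Gamma_p=\int_0^1\psi(\beta_p)$. Elementary integration gives the values in Table 1. For $p=\infty$, read $(p+1)^{-1/p}$ as $1$.

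**Theorem 10.**

1. *For $0<\gamma<\infty$, we have $C_\infty(\gamma)=\min_{t\ge0}\int_0^1\frac{1+t\gamma}{1+t\psi(b)}\,db$.*
2. *For $p\in[1,\infty]$, we have $C_p(\gamma)=(p+1)^{-1/p}$ if $\gamma\ge\Gamma_p$, and $C_p(\gamma)<(p+1)^{-1/p}$ otherwise.*
3. *As $\gamma\to0$, we have $C_\infty(\gamma)\sim\pi\sqrt{2\gamma}$ and $C_2(\gamma)\sim\sqrt{2\gamma}$.*

*Proof.* (1) Let $I_n(t)=\int_0^1(1+t\psi)^{-n}$ and $G(t)=(1+t\gamma)I_1(t)$.

For the upper bound, let $b$ solve $b'=I_1\cdot(1+t\psi(b))$ with $b(0)=0$. Then $b(\pm1)=\pm1$. Take $f\propto1/(1+t\psi(b))$ on $[-1,1]$. With $\lambda=tI_1$ we have $\varphi'=\lambda\operatorname{artanh}b$, so $f$ is a shape. Lemma 9 gives $A_\lambda(f)=I_1$. Hence $C_\infty(\gamma)\le G(t)$.

For the lower bound, $\psi(b)\le b^2$ shows that $G(t)\to\infty$ as $t\to\infty$. Let $t$ minimize $G$. If $t>0$, the equation $G'(t)=0$ reads $I_1=(1+t\gamma)I_2$. Let $\beta$ be the inverse of $b\mapsto I_2^{-1}\int_0^b(1+t\psi)^{-2}$. Then
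$$\int_0^1\psi(\beta)=\frac{I_1-I_2}{tI_2}=\gamma,\qquad\Big(\int_0^1\sqrt{\beta'}\Big)^2=\frac{I_1^2}{I_2}=G(t).$$
If $t=0$, then $G'(0)=\gamma-\Gamma_\infty\ge0$, and we take $\beta(w)=w$. In both cases, (4) and Cauchy–Schwarz give, for every shape,
$$m_\infty(f)\Lambda_\gamma(f)\ge\int_0^1\frac1j\int_0^1\beta'j\ge\Big(\int_0^1\sqrt{\beta'}\Big)^2=G(t).$$

(2) Uniform noise gives $C_p\le(p+1)^{-1/p}$. For $p=\infty$, the choice $\beta(w)=w$ gives equality when $\gamma\ge\Gamma_\infty$. Otherwise $G'(0)<0$, so $C_\infty(\gamma)<1$.

Let $p<\infty$ and $\beta=\beta_p$. Since $\beta'(w)=(p+1)\int_w^1y^{p-1}dy$, Tonelli's theorem and Hölder's inequality give
$$\int_0^1\frac{\beta'}j=(p+1)\int_0^1q(w)w^{p-1}dw\le(p+1)^{1/p}m_p(f).$$
By Cauchy–Schwarz and $\int\beta'=1$,
$$m_p(f)\int_0^1\beta'j\ge(p+1)^{-1/p}.\tag{5}$$
Together with (4), this settles the case $\gamma\ge\Gamma_p$.

For $\gamma<\Gamma_p$, let $\ell(w)=\int_w^1\operatorname{artanh}\beta$. This is finite because $1-\beta(w)\asymp(1-w)^2$. Take the shape with profile $j=1+\lambda\ell$, and put $K=\int\beta'\ell$. The equality case of Lemma 9 gives $A_\lambda(f)=1+\lambda K-\lambda\Gamma_p$.

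As $\lambda\to0$, we have $q(w)=w-\lambda\int_0^w\ell+O(\lambda^2)$ uniformly in $w$. Hence
$$m_p(f)^p=\frac1{p+1}-\lambda\int_0^1(1-w^p)\ell(w)\,dw+o(\lambda)=\frac{1-p\lambda K}{p+1}+o(\lambda).$$
It follows that $m_p(f)\Lambda_\gamma(f)\le(p+1)^{-1/p}\,(1+\lambda(\gamma-\Gamma_p)+o(\lambda))$. Small $\lambda$ gives the strict inequality.

(3) From $\psi(b)\ge b^2/2$ we get $\sqrt t\,I_1(t)\le\pi/\sqrt2$. Dominated convergence gives equality in the limit $t\to\infty$. Taking $t=1/\gamma$ shows $C_\infty(\gamma)\le\pi\sqrt{2\gamma}$. Since $G\ge I_1$, the minimizer tends to infinity as $\gamma\to0$. The bound $G(t)\ge2\sqrt{t\gamma}\,I_1(t)$ now gives the first claim.

Gaussian noise gives $C_2(\gamma)\le\sqrt{2\gamma}$. Conversely, scale a shape so that $m_2(f)=1$, and let $b(u)=\tanh(\sqrt{2\gamma}\,u)$. Since $\psi(\tanh x)\le x^2/2$, Lemma 9 gives $\Lambda_\gamma(f)\ge\sqrt{2\gamma}\,(1-2\gamma)$. ∎

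*Proof of (3).* We have $C_1\le C_p\le C_\infty\le\pi\sqrt{2\gamma}$. For the lower bound, apply (4) to $\sqrt\gamma\,\beta_1$ and use (5) with $p=1$. ∎

**Application.** Take regular parameters with $\gamma_k\to\gamma\in[0,\infty]$. By Thms. 8 and 10,
$$\frac{\mathrm{Err}_p(k,\varepsilon,\delta)}{\mathrm{Err}_p(k,\varepsilon,0)}\to1\quad\Longleftrightarrow\quad\gamma\ge\Gamma_p .$$
In that range a curator can offer pure DP at no first-order cost. At the other end, independent Gaussian noise is asymptotically optimal for root mean square error exactly when $\gamma=0$.

## 7 Conclusions

For sensitivity-one queries, a posteriori accounting and advanced composition combine into one rule: discount each realized loss by $H_\lambda$, and use a shared radius to pay only the mean. The rule is asymptotically optimal among all mechanisms, and it locates the length at which $\delta$ becomes useful.

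Our optimality results are first-order. At the lengths in [20, Table 1] the lower-order terms can be substantial, and determining them is open. So is the extension from scalar queries to arbitrary mechanisms.

## A Proof of Theorem 5

Fix the adversary's coins. A view is then a sequence $o=(o_1,\dots,o_k)$, and the choices in round $i$ are functions of $o_1,\dots,o_{i-1}$. Let $Q$ be the set of query rounds of $o$. In the other rounds, let $p_i^0,p_i^1$ be the two output distributions, which have the same support.

For $\tau\in[0,1]$ and $r>0$, put $x_i^\tau=(1-\tau)x_i^0+\tau x_i^1$ and
$$P_\tau(r,o)=\varepsilon_0e^{-\varepsilon_0(r+\tau)}\prod_{i\in Q}f_{i,r+\tau}(o_i-x_i^\tau)\prod_{i\notin Q}p_i^0(o_i)^{1-\tau}p_i^1(o_i)^\tau .$$
The integral $\int P_0\,dr$ is the density of $V^0$, and $\int P_1\,dr$ is at most the density of $V^1$. It therefore suffices to bound $\iint(P_0-e^\varepsilon P_1)_+$.

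**The loss along the path.** Fix $(r,o)$ with $P_0>0$. By Lemma 4(1), each map $\tau\mapsto\varphi_{i,r+\tau}(o_i-x_i^\tau)$ is finite, convex and lower semicontinuous on $[0,1]$. It is thus absolutely continuous. So is each $\ln Z_i(r+\tau)$. Let $\ell_\tau$ be the right derivative of $-\ln P_\tau$. Then
$$P_0-e^\varepsilon P_1=\int_0^1e^{\varepsilon\tau}P_\tau\,(\ell_\tau-\varepsilon)\,d\tau .\tag{6}$$

Write $u_i=o_i-x_i^\tau$ and $v_i=x_i^0-x_i^1$. For fixed $\tau$ and $r$, the derivatives $s_i=\varphi_{i,r+\tau}'(u_i)$ exist for $P_\tau$-almost every $o$. For every $|b|\le1$, Lemma 4(1) gives
$$\varphi_{i,r+\tau+h}(u_i+hv_i)\le\varphi_{i,r+\tau}(u_i+h(v_i-b))+h\lambda\psi(b).$$
Differentiate at $h=0$ and minimize over $b$. The right derivative of the left side is at most $v_is_i-H_\lambda(s_i)$.

Each normalizer contributes at most $A_\lambda(f_i)$ to $\ell_\tau$, by Lemma 4(2). Each ODP round contributes $\ln(p_i^0(o_i)/p_i^1(o_i))\le\mathcal E_i(o_i)$. These charges sum to at most $B$, so
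$$\ell_\tau\le\varepsilon_0+B+Y,\qquad Y=\sum_{i\in Q}\big(v_is_i-H_\lambda(s_i)\big).$$
If $\lambda=0$, then $Y\le0$, and (6) with $\varepsilon=\varepsilon_0+B$ finishes the proof.

**The tail of $Y$.** Let $\lambda>0$, and fix $\tau$ and $r$. Apart from its first factor, $P_\tau$ is a product of sequential kernels. Those of the ODP rounds have mass at most one, by Hölder's inequality. In a query round, $v_i$ is determined by the past and $s_i$ is symmetric. Hence
$$\mathbb E\big[e^{(v_is_i-H_\lambda(s_i))/\lambda}\,\big|\,\text{past}\big]=\mathbb E\Big[\frac{\cosh(v_is_i/\lambda)}{\cosh(s_i/\lambda)}\,\Big|\,\text{past}\Big]\le1 .$$
Integrating out the rounds from last to first, and then $r$, gives $\iint P_\tau e^{Y/\lambda}\le1$. Since $y_+\le\lambda e^{y/\lambda-1}$,
$$\iint P_\tau\,(\varepsilon_0+B+Y-\varepsilon)_+\le\frac\lambda e\exp\Big(-\frac{\varepsilon-\varepsilon_0-B}\lambda\Big).$$
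Take positive parts in (6), apply Tonelli's theorem, and use $\int_0^1e^{\varepsilon\tau}d\tau=(e^\varepsilon-1)/\varepsilon$. ∎

## B Proofs of the lower bounds

Take regular parameters. Every $(\varepsilon,\delta)$-DP mechanism is $(\varepsilon,e^{-L})$-DP. Put
$$\theta_k=\sqrt{L/k},\qquad\sigma=\theta_kk/\varepsilon,\qquad h=1/\sigma .$$
Then $h\to0$ and $\theta_khk=\varepsilon$. We work along a subsequence on which $\theta_k\to\theta\in[0,1]$.

Let $\psi_\theta(b)=\psi(\theta b)/\theta^2$, and let $\psi_0(b)=b^2/2$. A *test function* is an odd, smooth, compactly supported $b:\mathbb R\to\mathbb R$ with $\theta\sup|b|<1$. A law $\nu$ on $\mathbb R$ is *forbidden* if some test function satisfies
$$\int b'\,d\nu>1\qquad\text{and}\qquad\int\psi_\theta(b)\,d\nu<1 .$$

The next proof chooses the neighboring input after seeing the errors. The second condition keeps the information used for this choice below $L$, so that the DP inequality still constrains it.

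**Lemma 11.** *Every weakly compact set of forbidden laws has a weak neighborhood $\mathcal G$ with the following property. For large $k$, every $(\varepsilon,\delta)$-DP joint mechanism $J$ has an input $x$ on which the empirical law of $(J(x)-x)/\sigma$ lies in $\mathcal G$ with probability $e^{-\Omega(L)}$, uniformly in $J$.*

*Proof.* By compactness, the set is covered by finitely many open sets
$$\Big\{\nu:\int b'\,d\nu>1+4\eta,\ \int\psi_\theta(b)\,d\nu<1-4\eta\Big\}$$
with a common $\eta>0$. Let $\mathcal G$ be their union. Draw $X\in\mathbb Z^k$ with probability proportional to $\exp(-\eta\varepsilon\sum_i|x_i|/k)$, and let $E=(J(X)-X)/\sigma$.

Fix one of the open sets, and let $S\subseteq\mathbb R^k$ consist of the vectors whose empirical law lies in it. It suffices to show $\Pr(E\in S)=e^{-\Omega(L)}$.

Let $v\in\{\pm1\}^k$, and let $T:\mathbb R^k\to[0,1]$ be measurable. Apply DP to $x$ and $x-v$, and then shift the prior, which costs a factor of at most $e^{\eta\varepsilon}$. This gives
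$$\mathbb E\,T(E)\le e^{(1+\eta)\varepsilon}\,\mathbb E\,T(E-hv)+e^{-L}.\tag{7}$$

The functions $b'$ and $\psi_\theta(b)$ are Lipschitz, and $\psi_{\theta_k}(b)\to\psi_\theta(b)$ uniformly. So there is a constant $a>0$ such that, for large $k$, every $u\in S+[-a,a]^k$ satisfies
$$\frac1k\sum_ib'(u_i)\ge1+3\eta,\qquad\sum_i\psi(\theta_kb(u_i))\le(1-3\eta)L.\tag{8}$$
Let $S_n=S+[-nh,nh]^k$, $p_n=\Pr(E\in S_n)$ and $n_*=\lfloor a/h\rfloor-1$. Define a distribution on signs by
$$\kappa(v\mid u)=\prod_i\frac{1+\theta_kv_ib(u_i)}2,$$
and let $\omega=2^{-k}e^{(1-\eta)L}$.

For $0\le n<n_*$, apply (7) to $T(u)=\mathbf 1_{S_n}(u)\min\{1,\kappa(v\mid u)/\omega\}$. Multiply by $\omega$ and sum over $v$:
$$\mathbb E\Big[\mathbf 1_{S_n}(E)\sum_v\min\{\omega,\kappa(v\mid E)\}\Big]\le e^{(1+\eta)\varepsilon}\,\mathbb E\Big[\mathbf 1_{S_{n+1}}(E)\sum_v\kappa(v\mid E-hv)\Big]+e^{-\eta L}.\tag{9}$$

**The left side of (9).** Let $u\in S_n$ and $V\sim\kappa(\cdot\mid u)$. Then $\ln(2^k\kappa(V\mid u))$ is a sum of $k$ independent terms, each with range $O(\theta_k)$. Its mean is $\sum_i\psi(\theta_kb(u_i))\le(1-3\eta)L$. As $k\theta_k^2=L$, Hoeffding's inequality gives $\Pr(\kappa(V\mid u)>\omega)\le e^{-c_1L}$ for a constant $c_1>0$. So the inner sum is at least $1-e^{-c_1L}$.

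**The right side of (9).** Let $u\in S_{n+1}$. The inner sum factorizes. By the mean value theorem, there is a point $\xi\in S_{n+2}$ with
$$\sum_v\kappa(v\mid u-hv)=\prod_i\Big(1-\theta_k\frac{b(u_i+h)-b(u_i-h)}2\Big)=\prod_i\big(1-\theta_khb'(\xi_i)\big).$$
The factors are nonnegative. By (8) and $\theta_khk=\varepsilon$, the product is at most $e^{-(1+3\eta)\varepsilon}$.

**Iteration.** We have shown $(1-e^{-c_1L})p_n\le e^{-2\eta\varepsilon}p_{n+1}+e^{-\eta L}$. Since $\varepsilon\ge e^{-o(L)}$, for large $k$ this implies
$$p_n\le e^{-\eta\varepsilon}p_{n+1}+2e^{-\eta L}.$$
Hence $p_0\le e^{-\eta\varepsilon n_*}+2e^{-\eta L}/(1-e^{-\eta\varepsilon})$. Finally $\varepsilon n_*\sim a\sqrt{kL}\ge aL$, so $p_0=e^{-\Omega(L)}$. ∎

**Lemma 12.** *Let $\nu$ be a law that is not forbidden.*

1. *If $\theta>0$ and the density of $\nu$ is a shape $f$, then $\Lambda_{\theta^2}(f)\le\theta$.*
2. *For $p\in[1,\infty]$, we have $\limsup_kC_p(\theta_k^2)/\theta_k\le m_p(\nu)$.*

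*Proof.* Test functions are odd, so we may symmetrize $\nu$. For $y>0$ let
$$D(y)=\sup\Big\{\int b'\,d\nu:\ b\text{ a test function},\ \int\psi_\theta(b)\,d\nu<y\Big\}.$$
This function is nonnegative, nondecreasing and concave, and $D(1)\le1$. It is therefore finite and has a supergradient $\lambda_0\ge0$ at $1$. Fix $\rho>0$ and put $\lambda=\lambda_0+\rho$. Every test function satisfies
$$\int\big(b'-\lambda\psi_\theta(b)\big)\,d\nu\le1-\lambda_0=1+\rho-\lambda.\tag{10}$$
Let $W_\theta(s)=\sup_{\theta|b|\le1}[bs-\lambda\psi_\theta(b)]$. This equals $H_{\lambda/\theta}(s)/\theta$ for $\theta>0$, and $s^2/(2\lambda)$ for $\theta=0$.

(1) Integration by parts turns the left side of (10) into
$$\int\big(b\varphi'-\lambda\psi_\theta(b)\big)f+2b(R)f(R).$$
Every bounded, compactly supported, odd measurable function with $\theta|b|\le1$ is a bounded almost-everywhere limit of test functions with a common compact support. To see this, shrink it slightly and mollify.

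Apply this to the pointwise maximizer of the integrand, restricted to $\{|u|\le n,\ |\varphi'|\le n\}$. If $R<\infty$, also set it to $\pm1/\theta$ on a shrinking neighborhood of $\pm R$. Letting $n\to\infty$ gives $A_{\lambda/\theta}(f)/\theta\le1+\rho-\lambda$. Therefore
$$\Lambda_{\theta^2}(f)\le\lambda\theta+A_{\lambda/\theta}(f)\le\theta(1+\rho).$$
Let $\rho\to0$.

(2) Convolve $\nu$ with a smooth even probability density supported on $[-\rho,\rho]$. The result is a smooth even density $g$ with $m_p(g)\le m_p(\nu)+\rho$. Convolving a test function gives a test function, so Jensen's inequality shows that (10) also holds for $g$.

Let $s=-g'/g$ where $g>0$, and $s=0$ elsewhere. Note that $g'=0$ wherever $g=0$. Let $Y\sim g$. The approximation in (1), now without a boundary term and also for $\theta=0$, gives
$$\lambda+\mathbb E\,W_\theta(s(Y))\le1+\rho .\tag{11}$$
In particular, $\mathbb E|s(Y)|<\infty$.

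We now rearrange $g$ into a shape. Let $s^*$ be the nondecreasing quantile function of $|s(Y)|$. Let $f$ be the shape with profile $j(w)=\int_w^1s^*$, and let $q(w)=\int_0^w1/j$. Then $f(R)=0$, and $|\varphi'(U)|$ has the same law as $|s(Y)|$.

Let $F_g$ be the distribution function of $|Y|$. For $u\ge0$,
$$F_g'(u)=2g(u)\le2\int_u^\infty|g'|=\mathbb E\big[|s(Y)|\,\mathbf 1_{|Y|>u}\big]\le\int_{F_g(u)}^1s^*=j(F_g(u)).$$
Thus $q(F_g(u))\le u$ whenever $F_g(u)<1$. Since $F_g(|Y|)$ is uniform, $|U|$ is stochastically dominated by $|Y|$. Hence $m_p(f)\le m_p(\nu)+\rho$.

Finally, the parameter $\lambda/\theta_k$ in Definition 2 gives
$$\Lambda_{\theta_k^2}(f)/\theta_k\le\lambda+\mathbb E\,W_{\theta_k}(s(Y)).$$
If $\theta=0$, use $W_{\theta_k}\le W_0$. If $\theta>0$, use dominated convergence with $W_{\theta_k}(s)\le|s|/\theta_k$. In both cases (11) bounds the limit superior by $1+\rho$. So $\limsup_kC_p(\theta_k^2)/\theta_k\le(1+\rho)(m_p(\nu)+\rho)$. Let $\rho\to0$. ∎

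**Proof of Theorem 7(2).** Here $\theta^2=\min\{\gamma,1\}>0$, and $\Lambda_{\theta^2}=\Lambda_\gamma$ by (2). The law of $cU/\theta$ has rate $\theta\Lambda_\gamma(f)/c>\theta$, so Lemma 12(1) shows that it is forbidden. Apply Lemma 11 to this single law.

Passing from units of $k/\varepsilon$ to units of $\sigma$ dilates a law by $1/\theta_k\to1/\theta$. Dilation is jointly continuous in the factor and the law. So a fixed neighborhood of the law of $cU$ is mapped into $\mathcal G$ for all large $k$. ∎

**Proof of the lower bound in Theorem 8(2).** By (2), $C_p(\gamma_k)=C_p(\theta_k^2)$. By (3), every subsequence has a further subsequence on which $\theta_k$ converges and $C_p(\theta_k^2)/\theta_k\to C^*\in(0,\infty)$.

Fix $0<\alpha<C^*$. The set $\{\nu:m_p(\nu)\le\alpha\}$ is weakly compact, and Lemma 12(2) shows that all its members are forbidden. By Lemma 11, every $(\varepsilon,\delta)$-DP joint mechanism has an input $x$ with
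$$\Pr\big(\|J(x)-x\|_p\le\alpha\sigma\big)\le e^{-\Omega(L)}.$$
Thus $\mathrm{Err}_p\ge(1-o(1))\alpha\sigma$. Since $C^*\sigma\sim C_p(\gamma_k)k/\varepsilon$, letting $\alpha\to C^*$ completes the proof. ∎

**A single table.** The lower bounds also hold for the $k$ column sums of one table with rows in $\{\pm1\}^k$, if its size is unbounded and neighbors add or remove a row. Give the count of each possible row an independent two-sided geometric prior of rate $\eta\varepsilon$, centered at $n$. Run the mechanism on the positive parts of these counts, and measure errors against the sums of the unclipped counts. Removing one copy of the row $v$ gives (7), which is the only use of privacy above. As $n\to\infty$, the probability of a negative count tends to zero.
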